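# The Injective String Functions Computable by Split and Join

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of string sequences of Hu, Chen, Rümmer, Song and Wu is solved by translating its operations split, join, filter and matchAll into finite transducers. We ask the converse question: which transducers can be programmed with these operations? We assume at least two letters, separator and match patterns that do not match the empty string, and functions that fix the empty string.

For every $k\ge1$, we characterise the *injective* functions computed by a chain of split–join steps whose separator patterns match at most $k$ words each. They are the sequential functions in which every group of state permutations induced by a non-commutative set of inputs has all its composition factors dividing $S_{k+1}$. The least sufficient $k$ is computable. For example, a comma can be inserted after every $n$-th letter exactly when $n$ has no prime factor above $k+1$, even if intermediate strings may be copied and concatenated. No chain of literal find-and-replace steps computes Base64. Arbitrary regular separators and filters yield no injective functions beyond the sequential ones, whereas adding matchAll yields exactly the total rational functions.

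## 1 Introduction

Programs often transform a string by cutting it into a sequence and gluing the pieces together again. The JavaScript idiom `x.split(u).join(v)` replaces the occurrences of `u` by `v`, and escaping and formatting routines are commonly written as chains of such calls.

Hu et al. [1] made split, join, filter and matchAll primitives of a constraint language $\mathsf{SeqStr}$ and proved its straight-line fragment decidable. Their procedure treats each of the four operations as a finite transducer, as earlier work did for replacement [2,3]. This gives an upper bound on what the operations express. It does not say whether the bound is attained, or how the answer depends on the patterns allowed.

The operations look much weaker than transducers. A split cannot test the context of a match, it destroys the matched text, and the following join inserts only a constant. A step that loses no information can pass on state in just one way: the end of one match determines which later, overlapping matches are skipped. We determine exactly how much this mechanism can compute.

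*Contributions.* A *$k$-chain* is a composition of split–join steps whose separator patterns match at most $k$ words each. Thus 1-chains are chains of literal replacements. Under the conventions stated in the abstract, we prove the following.

- An injective function is computed by a $k$-chain if and only if it is sequential and its *degree*, a computable invariant of its minimal transducer, is at most $k+1$ (Theorem 1).
- With arbitrary regular separators and filters, the injective functions obtained are exactly the sequential ones. With matchAll as well, the functions obtained are exactly the total rational ones, injective or not (Theorem 2).
- For injective functions, 2-chains and 3-chains are equally expressive, and every other increase of $k$ adds power. Base64 needs exactly $k=2$ and Base32 exactly $k=4$ (Corollaries 1 and 2).
- Grouping letters in blocks of $n$ is possible exactly when all prime factors of $n$ are at most $k+1$. The lower bound also holds for straight-line programs with concatenation (Theorem 3).

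The lower bounds rest on the critical factorisation theorem, which limits to $k+1$ the number of scanner states that can stay distinct across aperiodic text. The matching construction is a set of $k$ words whose overlaps permute $k+1$ states while preserving the input.

*Organization.* Section 2 recalls the classical results we use, and Section 3 gives an example. Section 4 defines pipelines and the degree. Section 5 proves the characterisations, and Section 6 applies them. Sections 7 and 8 discuss related work and open cases.

## 2 Preliminaries

**Words.** A nonempty word is *primitive* if it is not a proper power. The words $xy$ and $yx$ are *conjugate*. We use three facts from [8, Chapters 1 and 8].

- Two nonempty words commute if and only if they are powers of the same primitive word.
- *Fine and Wilf.* If powers of primitive words $r,s$ have a common factor of length $|r|+|s|$, then $r$ and $s$ are conjugate.
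- *Critical factorisation.* A word $w$ with least period $p\ge2$ has a factorisation $w=w_1w_2$ such that, in any word $\alpha w_1w_2\beta$, no square $zz$ with $0<|z|<p$ is centred at the cut between $w_1$ and $w_2$.

**Groups.** A group *divides* a finite monoid if it is a quotient of one of its subgroups. Let $\mathbf V_m$ be the class of finite groups whose composition factors all divide the symmetric group $S_m$. This class is closed under subgroups, quotients and extensions, and hence under direct products.

**Automata.** Automata are deterministic and complete. We write $q\cdot w$ for the state reached from $q$ on $w$, and $M(\mathcal A)$ for the transition monoid. The *run function* of $\mathcal A$ is

$$\gamma_1\cdots\gamma_t\mapsto(q_0,\gamma_1)\cdots(q_{t-1},\gamma_t),$$

where $q_0$ is initial and $q_j=q_{j-1}\cdot\gamma_j$. The *backward run function* is defined in the same way, reading from right to left.

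A *flip-flop* has states $0,1$, and each letter acts as the identity or as a constant. A *group automaton* for $G$ has state set $G$, and its letters act by right multiplication.

- *Krohn and Rhodes* [4]. The run function of $\mathcal A$ is a composition of letter-to-letter morphisms, run functions of flip-flops, and run functions of group automata for simple groups dividing $M(\mathcal A)$.

**Transducers.** All functions are total. A function is *rational* if it is defined by a nondeterministic finite transducer (NFT). It is *sequential* if it is defined by an automaton with an output word on each transition and a final output word in each state. Both classes are closed under composition. The *cascade* of two sequential transducers runs on pairs of states and feeds the output of the first to the second.

- *Elgot and Mezei* [5]. Every rational function is a backward run function followed by a sequential function.
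- *Choffrut* [6,7]. It is decidable whether a rational function is sequential. If it is, one can compute its *minimal transducer*, whose automaton is a quotient of the reachable part of every sequential transducer for the function.

## 3 Motivating Example

The following chain inserts a comma after every second digit of a binary string.

```js
x.split("0").join("baa").split("1").join("baaa")
 .split("aabaa").join("aaBaa")
 .split("Baaa").join("1,").split("Baa").join("0,")
 .split("baaa").join("1").split("baa").join("0")
```

The first line stores each digit in the length of a run of `a`s. Neighbouring occurrences of `aabaa` then overlap, whatever the digits are. The second line therefore marks every second `b`, and the remaining lines decode the result. The input `0110` becomes `01,10,`.

Groups of four or eight digits can be produced similarly. One might expect a longer pattern to produce groups of three. However, a single word that keeps three different scans apart forces the text to be periodic, and periodic text cannot store the digits. Theorem 3 shows that no number of literal steps overcomes this obstacle. Patterns with two alternatives do overcome it.

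## 4 Pipelines of String Sequence Operations

Fix an alphabet $\Sigma$ with $|\Sigma|\ge2$. Let $e$ be a regular expression with $\varepsilon\notin\mathcal L(e)$. Repeatedly selecting the leftmost and longest match factorises a string as $w=w_0z_1w_1\cdots z_tw_t$, with *matches* $z_i$ and *fields* $w_i$. As in [1]:

- $\mathsf{split}_e(w)=(w_0,\dots,w_t)$ and $\mathsf{matchAll}_e(w)=(z_1,\dots,z_t)$;
- $\mathsf{filter}_{e'}$ keeps the elements of a sequence that lie in $\mathcal L(e')$;
- $\mathsf{join}_v$ concatenates the elements with $v$ between neighbours, and maps the empty sequence to $\varepsilon$.

**Definition 1.** A *pipeline* is a composition of stages $\mathsf{join}_v\circ\mathsf{filter}_{e'}\circ g$, where $g$ is $\mathsf{split}_e$ or $\mathsf{matchAll}_e$. A *$k$-replacement* is a stage $\mathsf{join}_v\circ\mathsf{split}_e$ with $|\mathcal L(e)|\le k$. A *$k$-chain* is a composition of $k$-replacements.

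We write $u\to v$ for a 1-replacement. Every pipeline maps $\varepsilon$ to $\varepsilon$.

Our constructions use scratch letters outside $\Sigma$. The following lemma, proved in Appendix A, removes them.

**Lemma 1.** *If $f:\Sigma^*\to\Sigma^*$ is computed by a $k$-chain over a larger alphabet, then it is computed by a $k$-chain over $\Sigma$. The same holds for pipelines.*

For a nonempty set $O$ of states of an automaton, let

$$\mathrm{Stab}(O)=\{w\mid O\cdot w=O\},$$

and let $G_O$ be the group of permutations of $O$ induced by these words. Call $O$ *rich* if $\mathrm{Stab}(O)$ contains two words that do not commute. If $O$ is not rich, then $\mathrm{Stab}(O)\subseteq r^*$ for a primitive word $r$.

**Definition 2.** The *degree* of an automaton is the least $m\ge2$ such that $G_O\in\mathbf V_m$ for every rich set $O$ of reachable states. The degree $\deg f$ of a sequential function is the degree of its minimal transducer.

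*Example 1.* The injective replacement $aaa\to aaab$ counts modulo 3. Its three states are permuted only by words in $a^*$, so they do not form a rich set, and its degree is 2. An automaton that counts all letters modulo 3 has degree 3.

**Proposition 1.** *The degree of a sequential function $f$ is computable. It is at most the degree of any sequential transducer for $f$.*

*Proof.* Each $\mathrm{Stab}(O)$ is effectively regular. To test richness, take a nonempty member, if there is one, compute its primitive root $r$, and test inclusion in $r^*$. The groups $G_O$ can be read off the transition monoid. Hence the degree is computable.

Let $\mathcal D$ be the reachable part of a transducer for $f$, and let $O$ be a rich set of the minimal transducer. Let $\tilde O$ be its preimage in $\mathcal D$. Choose $z\in\mathrm{Stab}(O)$ minimising $|\tilde O\cdot z|$. After replacing $z$ by a power, we may assume that it fixes $O$ pointwise. Put $P=\tilde O\cdot z$.

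For $w\in\mathrm{Stab}(O)$ we have $P\cdot wz\subseteq P$, and equality holds by minimality. If $x,y\in\mathrm{Stab}(O)$ do not commute, then $xyz$ and $yxz$ are distinct words of equal length in $\mathrm{Stab}(P)$. So $P$ is rich.

The set $P$ maps onto $O$, which gives a homomorphism $G_P\to G_O$. It is onto because $wz$ acts on $O$ as $w$ does. Thus $G_P\in\mathbf V_m$ implies $G_O\in\mathbf V_m$. ∎

## 5 The Characterisation

**Theorem 1.** *Let $|\Sigma|\ge2$ and $k\ge1$, and let $f:\Sigma^*\to\Sigma^*$ be injective with $f(\varepsilon)=\varepsilon$. Then $f$ is computed by a $k$-chain if and only if $f$ is sequential and $\deg f\le k+1$. The "if" direction does not require injectivity.*

Given an NFT for such a function, one can therefore decide whether some chain computes it. If so, the least sufficient $k$ is $\deg f-1$.

Injectivity is needed for "only if". The function $w\mapsto a^{|w|\bmod 3}$ has degree 3, yet it is computed by replacing every letter by $a$ and then applying $aaa\to\varepsilon$.

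Section 5.1 proves necessity. Section 5.2 builds chains for transducers all of whose groups lie in $\mathbf V_{k+1}$. Section 5.3 removes the groups that the degree ignores.

### 5.1 From chains to groups

Let $U$ be a set of at most $k$ nonempty words, each of length at most $\ell$. The replacement of $U$ by $v$ is computed by the following sequential transducer, which we call its *scanner*.

The state is a buffer of fewer than $\ell$ letters, initially empty. Each input letter is appended to the buffer. When the buffer reaches length $\ell$, one *token* is removed from its front:

- If some word of $U$ is a prefix of the buffer, the token is the longest such word, and $v$ is output.
- Otherwise the token is the first letter, and this letter is output.

The final output is the result of applying the replacement to the remaining buffer.

**Lemma 2.** *A rich set of scanner states has at most $k+1$ elements.*

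*Proof.* Let $x,y\in\mathrm{Stab}(O)$ with $xy\ne yx$. The set $\{xy,yx\}^n$ consists of $2^n$ words of the same length. The number of words of a given length with a period at most $\ell$ is bounded independently of that length. Hence some $w\in\mathrm{Stab}(O)$ has least period greater than $\ell$. In $W=www$, fix the cut given by a critical factorisation of the middle copy. It is more than $\ell$ letters from both ends of $W$.

Each $u\in U$ has at most one occurrence with letters on both sides of the cut. Indeed, suppose two such occurrences start $d$ letters apart, where $0<d<\ell$. Their union has period $d$ and extends at least $d$ letters to either side of the cut. It therefore contains a square of half-length $d$ centred at the cut, which is impossible.

Run the scanner on $W$ from any state, and consider the first token boundary at or after the cut. It is either the cut itself or the end of one of these at most $k$ occurrences. That boundary and $W$ determine the final buffer. So $|O|=|O\cdot W|\le k+1$. ∎

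**Proposition 2.** *An injective function computed by a $k$-chain is sequential and has degree at most $k+1$.*

*Proof.* Let $\mathcal D_j$ be the cascade of the first $j$ scanners. It computes an injective function, since the whole chain does. By Proposition 1, it suffices to show by induction that $\mathcal D_j$ has degree at most $k+1$. The transducer $\mathcal D_0$ has one state.

Let $O$ be a rich set of reachable states of $\mathcal D_j$, and let $O'$ be its projection to $\mathcal D_{j-1}$. Then $\mathrm{Stab}(O)\subseteq\mathrm{Stab}(O')$. Thus $O'$ is rich, and there is a homomorphism from $G_O$ to $G_{O'}\in\mathbf V_{k+1}$.

Its kernel is induced by the monoid $X$ of words in $\mathrm{Stab}(O)$ that fix $O'$ pointwise. This monoid contains a positive power of every word in $\mathrm{Stab}(O)$, so it is not commutative.

For $d\in O'$ and $w\in X$, let $h_d(w)$ be the output of $\mathcal D_{j-1}$ along the loop $w$ at $d$. The morphism $h_d$ is injective, because $d$ is reachable and $\mathcal D_{j-1}$ computes an injective function. Hence $h_d(X)$ is not commutative. Its words permute the fibre $O_d=\{c\mid(d,c)\in O\}$ in the $j$-th scanner. By Lemma 2, $|O_d|\le k+1$.

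The kernel therefore embeds in a direct power of $S_{k+1}$. It follows that $G_O\in\mathbf V_{k+1}$. ∎

### 5.2 From groups to chains

Call a function between free monoids *$k$-realisable* if a $k$-chain with scratch letters computes it. These functions are closed under composition.

Every morphism is 1-realisable: first rename all letters to fresh ones, then replace each by its image. We can also add a fixed prefix and suffix to every nonempty word. To do so, map each letter $\gamma$ to $[\gamma]$, delete the factor $][$, and replace the two remaining brackets.

**Lemma 3.** *The run function of a flip-flop is 1-realisable.*

*Proof.* Let $\Gamma$ be its alphabet and put $c=|\Gamma|+1$. Choose distinct integers $d_\gamma$ with $c<d_\gamma<2c$. Using fresh letters, encode $\gamma$ by the block

$$b\,a^{d_\gamma}\,b\,a^c\,t_\gamma,\qquad 
t_\gamma=\begin{cases}\varepsilon&\text{if $\gamma$ acts as the identity,}\\ \#a^c&\text{if $\gamma$ sets the state to }0,\\ \#&\text{if $\gamma$ sets the state to }1.\end{cases}$$

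Prepend $a^c$ if the initial state is 0. Now apply $a^cba^c\to a^cBa^c$.

Suppose the first $b$ of a block is matched. Then the second is not, since $d_\gamma<2c$, and the following $a^c$ remains available. Suppose instead that the first $b$ is not matched. Then the second is, and it consumes the following $a^c$.

So an identity letter passes the status of its first $b$ to the next block. The suffix $\#a^c$ forces the next block's first $b$ to be matched, and the suffix $\#$ prevents this. By induction, the first $b$ of a block is matched exactly when the state before $\gamma$ is 0.

Finally, apply $Ba^{d_\gamma}b\to(0,\gamma)$ and $ba^{d_\gamma}B\to(1,\gamma)$ for every $\gamma$, and delete $a$ and $\#$. ∎

**Lemma 4.** *Let $\mathcal T$ be a sequential transducer mapping $\varepsilon$ to $\varepsilon$. Suppose that the run functions of all group automata for simple groups dividing $M(\mathcal T)$ are $k$-realisable. Then the function of $\mathcal T$ is $k$-realisable.*

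*Proof.* Append an end marker that acts as the identity on states. The run function is $k$-realisable by the Krohn–Rhodes theorem and Lemma 3. A morphism then produces the transition outputs and, at the marker, the final output. ∎

In particular, consider a transducer that fixes $\varepsilon$ and remembers only a bounded number of most recent letters. Its transition monoid has no nontrivial subgroups, so its function is 1-realisable. We call such transducers *local*.

The next lemma shows that the bound of Lemma 2 is attained.

**Lemma 5.** *Let $m\ge2$, and let $\pi$ be a permutation of $\{0,\dots,m-1\}$ fixing $0$ and $m-1$. Let $\mathcal A$ be an automaton on these states in which each letter $\gamma$ acts as*

$$i\mapsto\pi(i)+n_\gamma \pmod m$$

*for some integer $n_\gamma$. Then the run function of $\mathcal A$ is $(m-1)$-realisable.*

*Proof.* By adding multiples of $m$, make the $n_\gamma$ distinct and at least $2m$. Call $\beta_n=(ba^m)^{n-1}b$ a *burst* of size $n$. If $i_0$ is the initial state, encode a nonempty input $\gamma_1\cdots\gamma_t$ as

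$$\beta_{2m+1+i_0}\;a^{m+1}\,\beta_{n_{\gamma_1}}\;a^{m+1}\cdots a^{m+1}\,\beta_{n_{\gamma_t}}\;a^{m+1}\,\beta_{2m}.$$

Number the bursts $0,\dots,t+1$. In a single step, replace the following $m-1$ words by $\#$:

$$u_{m-1}=a^m\beta_{m-1}a^m,\qquad 
u_i=a^i\,\beta_i\,a^{m+1}\,\beta_{m-1-\pi(i)}\,a^m\quad(1\le i\le m-2).$$

*The scan.* Call an unmatched $b$ a *survivor*. The first $b$ of the text survives, since every pattern word starts with $a$.

A given $b$ can be the first $b$ of at most one pattern word. If it and the later $b$s of its burst number $i\le m-2$, the only candidate is $u_i$. Otherwise the only candidate is $u_{m-1}$.

Consider a survivor outside the last burst, followed by $i$ further $b$s in its own burst. The scan continues as follows.

| Case | Next match | Next survivor | Unmatched $a$s, in context |
|---|---|---|---|
| $i\ge m$ | $u_{m-1}$ | $m$ places later in the same burst | none |
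| $i=m-1$ | $u_{m-1}$ | $b$ number $1$ of the next burst | $\#ab$ |
| $1\le i\le m-2$ | $u_i$ | $b$ number $m-\pi(i)$ of the next burst | $ba^{m-i}\#$ |
| $i=0$ | $u_{m-1}$ | $b$ number $m$ of the next burst | $ba\#$ |

In each row the first $b$ after the match does survive. Except in the second row, no unconsumed $a$ precedes it. In the second row one $a$ does, but the only candidate there is $u_{m-1}$, which needs $m\ge2$ of them.

For $0\le j\le t$, let $i_j$ be the number of $b$s after the last survivor of burst $j$. For $j=0$ this is the initial state. By the table, the first survivor of burst $j\ge1$ has number $m-\pi(i_{j-1})$. If this burst has $s_j$ survivors, then

$$n_{\gamma_j}=m-\pi(i_{j-1})+(s_j-1)m+i_j. \tag{1}$$

Hence $i_j\equiv\pi(i_{j-1})+n_{\gamma_j}\pmod m$. So $i_0,\dots,i_t$ is the run of $\mathcal A$.

*Decoding.* Each boundary between bursts leaves exactly one maximal run of $a$s, of length less than $m$. By the last column of the table, this run and its two neighbouring letters determine $i_j$. Any other remaining $a$s lie in the last burst and form runs of length $m$.

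The number of $b$s between two consecutive short runs is $s_j$. Equation (1) then gives $n_{\gamma_j}$, and hence $\gamma_j$. Consecutive short runs are a bounded distance apart, so a local transducer can output the pairs $(i_{j-1},\gamma_j)$. ∎

**Proposition 3.** *Let $\mathcal T$ be a sequential transducer mapping $\varepsilon$ to $\varepsilon$. If every subgroup of $M(\mathcal T)$ lies in $\mathbf V_{k+1}$, then its function is $k$-realisable.*

*Proof.* By Lemma 4, it suffices to treat a group automaton for a simple group $G$ dividing $S_{k+1}$. If $G$ is cyclic of prime order $p$, then $p\le k+1$. Apply Lemma 5 with $m=p$ and $\pi$ the identity.

Otherwise put $m=k+1\ge5$ and $\pi=(1\;2)$. The maps $i\mapsto\pi(i)+n$ generate a group containing the rotation and an adjacent transposition, so they generate $S_m$.

Consider any automaton whose letters permute $\{0,\dots,m-1\}$. Expand each letter into a nonempty sequence of fresh letters of the above form that induces the same permutation. Apply Lemma 5, and keep the state at the first letter of each sequence. This realises the run function. Doing so once for each of the $m$ initial states labels every position with the permutation induced by the preceding prefix.

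Finally, write $G$ as a quotient of a subgroup $H\le S_m$. Lift the action of each letter to $H$, compute the prefix products in $H$, and project them to $G$. ∎

### 5.3 Removing the periodic groups

A transducer of small degree may still count modulo a large prime inside a periodic factor. We let literal replacements do this counting in advance.

**Proposition 4.** *A sequential function $f$ with $f(\varepsilon)=\varepsilon$ and $\deg f\le k+1$ is $k$-realisable.*

*Proof.* Let $\mathcal A$ be its minimal transducer, with state set $Q$. Call $O\subseteq Q$ *bad* if $G_O\notin\mathbf V_{k+1}$. Every subgroup of a transition monoid acts faithfully on the common image $P$ of its elements, and so embeds in $G_P$. If there is no bad set, Proposition 3 therefore applies.

A bad set is not rich, so its stabiliser lies in $r^*$ for a primitive word $r$. Choose representatives $r_1,\dots,r_t$ of the conjugacy classes of these words. Choose a multiple $N$ of $|Q|!$ with $N\ge2\max_i|r_i|$. Then every $N$-th power acts idempotently on $Q$.

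Put $u_i=r_i^N$ and $\ell=\max_i|u_i|$. By the theorem of Fine and Wilf, $u_j$ is not a factor of a power of $r_i$ when $j\ne i$.

Add a barred copy of each letter. Let $\mu$ be the 1-chain whose $i$-th step replaces the unbarred word $u_i$ by the same word with its last letter barred. Call a word of length $3\ell$ *admissible* if it is a factor of some $\mu(w)$.

*Claim.* Let $x$ be a nonempty word that becomes a power of a conjugate of $r_i$ when its bars are removed. If all factors of length $3\ell$ of $xxx\cdots$ are admissible, then $|u_i|$ divides $|x|$.

To prove the claim, place any such factor inside some $\mu(w)$ and number its positions $1,\dots,3\ell$. A bar at a position $\ge\ell$ comes from a match lying within the factor, and hence from step $i$. In particular, the last $2\ell$ positions are unbarred before step $i$.

These positions contain an occurrence of $u_i$. Step $i$ selects either this occurrence or an earlier one that ends inside it. So the factor contains a bar.

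Moreover, suppose position $\ell$ is barred. By periodicity the next $|u_i|$ letters spell $u_i$, and they form the next match of step $i$. The next bar is then at position $\ell+|u_i|$.

Thus $xxx\cdots$ has infinitely many bars, eventually spaced exactly $|u_i|$ apart. They also recur with period $|x|$, which proves the claim.

Now define a transducer $\mathcal B$ that simulates $\mathcal A$ while ignoring bars. It also remembers the last $3\ell-1$ letters, and enters a sink when it reads an inadmissible factor of length $3\ell$. Then $f$ is $\mu$ followed by the function of $\mathcal B$. By Proposition 3, it remains to show that $G_P\in\mathbf V_{k+1}$ for every set $P$ of states of $\mathcal B$.

We may assume that $G_P$ is nontrivial. We may also remove the sink from $P$, since every word fixes it. A long word permutes $P$, so all states in $P$ remember the same letters. Hence $P$ projects bijectively to a set $O\subseteq Q$, and $G_P$ embeds in $G_O$.

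Suppose $O$ is bad. Then the claim applies to every nonempty $x\in\mathrm{Stab}(P)$. Without its bars, $x$ is therefore an $N$-th power. It acts on $O$ as an idempotent permutation, that is, as the identity. This contradicts the nontriviality of $G_P$. So $O$ is not bad, and $G_P\in\mathbf V_{k+1}$. ∎

Theorem 1 follows from Propositions 2 and 4 and Lemma 1.

### 5.4 Arbitrary patterns, filter and matchAll

**Theorem 2.** *Let $|\Sigma|\ge2$ and let $f:\Sigma^*\to\Sigma^*$ satisfy $f(\varepsilon)=\varepsilon$.*

1. *The function $f$ is computed by a pipeline if and only if it is rational.*
2. *If $f$ is injective, then it is computed by a pipeline without matchAll if and only if it is sequential.*

*Proof.* Every stage is rational [1]. We need one property of its transducer. The words correctly annotated with their leftmost-longest matches and with the decisions of the filter form a regular language, since these conditions are definable in monadic second-order logic. An NFT can guess and check the annotation, copy the retained pieces, and output $v$ between them. This NFT is silent in the interior of every discarded piece.

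(1) Pipelines are rational by closure under composition. Conversely, Proposition 4 supplies every sequential function fixing $\varepsilon$. By the Elgot–Mezei theorem and the mirror image of the Krohn–Rhodes theorem, it remains to compute backward runs of flip-flops and group automata.

For a flip-flop, append a marker that sets the initial state. The word is now a product of blocks in $I^*(C_0\cup C_1)$, where $I$ contains the identity letters and $C_s$ contains the letters setting state $s$. Insert a fresh letter $\diamond$ before each block, which is a sequential operation. Then apply $\mathsf{join}_\varepsilon\circ\mathsf{matchAll}_e$ with

$$e=\diamond\, I^*C_1+I+C_0+C_1.$$

This deletes precisely the letters $\diamond$ in front of blocks ending in $C_0$. The state set by a block is now visible at its left end, so a sequential function can produce the backward run.

For a group automaton, a forward pass computes the products $\gamma_j\cdots\gamma_1$. Backward flip-flops carry the total product $\gamma_t\cdots\gamma_1$ to every position, one bit at a time. These two values determine $\gamma_t\cdots\gamma_{j+1}$, and hence the backward run. Lemma 1 removes the scratch letters.

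(2) Sufficiency follows from Theorem 1. For necessity, consider a stage $g$, and let $L$ be the image of $\Sigma^*$ under the preceding stages. The language $L$ is regular, and $g$ is injective on $L$.

Take the product of the above NFT with an automaton for $L$. A sufficiently long match or discarded field would contain a silent loop of this product. Deleting the loop would give a second word of $L$ with the same output. Hence, on $L$, all matches and all discarded fields have length at most some constant $K$.

The stage is therefore unchanged on $L$ if we restrict its separator pattern to words of length at most $K$ and let its filter accept all longer words. The modified stage is sequential: run the scanner, and buffer at most $K+1$ letters of each field before deciding whether to keep it. Thus $f$ is a composition of sequential functions. ∎

Moving the last letter of a word to the front is injective and rational, but not sequential. So matchAll cannot be simulated by a pipeline of the other three operations.

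## 6 Applications

### 6.1 The hierarchy and two standard encodings

Let $\mathcal I_k$ be the class of injective functions on $\Sigma^*$ computed by $k$-chains.

**Corollary 1.** $\mathcal I_1\subsetneq\mathcal I_2=\mathcal I_3\subsetneq\mathcal I_4\subsetneq\mathcal I_5\subsetneq\cdots$.

*Proof.* The simple groups dividing $S_3$ and those dividing $S_4$ are the same, namely $\mathbb Z/2$ and $\mathbb Z/3$. So $\mathbf V_3=\mathbf V_4$, and $\mathcal I_2=\mathcal I_3$.

For strictness, let two letters $a,b$ act as generators of $S_m$, and let the other letters act trivially. Define $f_m(\varepsilon)=\varepsilon$. For nonempty $w$, let $f_m(w)=wa$ if $w$ fixes the point 1, and $f_m(w)=wb$ otherwise. This function is injective and has a transducer whose states are the $m$ points and an initial state.

For any two points, arbitrarily long continuations produce different last output letters. The points therefore remain distinct in the minimal transducer, where they form a rich set with group $S_m$. Hence $\deg f_3=3$. For $m\ge5$ we have $\deg f_m=m$, because the simple group $A_m$ is larger than $S_{m-1}$. ∎

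**Corollary 2.** *Over the byte alphabet, the least $k$ for which a $k$-chain computes padded Base64 encoding is 2. For padded Base32 it is 4.*

*Proof.* Both encodings are injective and fix $\varepsilon$. They work on blocks of $p=3$ and $p=5$ bytes, respectively. Each has a transducer that remembers the last byte and the length modulo $p$, so its degree is at most $p$.

Consider the states of the minimal transducer reached by $0,0^2,\dots,0^p$, where $0$ and $1$ denote bytes. They are distinct, since the number of further bytes needed to increase the length of the padded output differs. The non-commuting words $0^{p+1}$ and $10^p$ permute these states cyclically. So the degree is exactly $p$. ∎

### 6.2 Grouping, with concatenation allowed

Straight-line formulas in [1] can use a string several times and concatenate the results. A *$k$-program* is a term built from one string variable, constants, concatenation and $k$-replacements, with scratch letters allowed. Such a program can destroy one copy of its input while keeping another, so Proposition 2 does not apply to it.

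Let $\Sigma$ contain $0$, $1$ and the comma. Let $\mathsf{group}_n$ insert a comma after every $n$-th letter.

**Theorem 3.** *For $n,k\ge1$, the following are equivalent.*

1. *A $k$-chain computes $\mathsf{group}_n$.*
2. *A $k$-program agrees with $\mathsf{group}_n$ on $\{0,1\}^*$.*
3. *Every prime factor of $n$ is at most $k+1$.*

*Proof.* Clearly (1) implies (2). The function has a transducer with transition monoid $\mathbb Z/n$, so (3) implies (1) by Proposition 3 and Lemma 1.

Assume (2), and suppose that a prime $p>k+1$ divides $n$. Let $\nu(w)$ count the 1s of $w$ at positions divisible by $n$. Extend the program by replacing "1," by a fresh letter and deleting all other letters. This gives a $k$-program $t$ with $|t(w)|=\nu(w)$ on $\{0,1\}^*$.

*A normal form.* A *strand* is the function computed by a cascade of zero or more scanners, started in arbitrary states and with final outputs omitted. We claim that there is a morphism $\varphi$ from $\{0,1\}^*$ onto a finite monoid $M$ such that, on each class of $\varphi$,

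$$t(w)=c_0h_1(w)c_1\cdots h_j(w)c_j, \tag{2}$$

where the constants $c_i$ and strands $h_i$ depend only on the class.

This follows by induction on $t$. The cases of the variable, constants and concatenation are immediate. For a replacement, refine $\varphi$ so that it determines the action of $w$ on the cascade of each existing strand with the new scanner. The class then determines the scanner's state at every boundary in (2). Each constant becomes a constant, each strand becomes a strand, and the final output is a constant.

Refine $\varphi$ once more, so that it determines $|w|\bmod n$ and the action of $w$ on the cascades of all strands.

*Two inputs.* Choose a word $z$ whose image $\iota$ is an idempotent in the minimal ideal of $M$. Then $H=\iota M\iota$ is a group, and length modulo $n$ maps it onto $\mathbb Z/n$. Hence there is a word $s$ such that $\varphi(s)\in H$ has order a power of $p$ and $n\nmid|s|$.

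On words of length divisible by $n$, the function

$$\delta(y)=\nu(y)-\nu(0^{|s|}y)$$

is additive. We have $n\mid|z|$ and $\delta(z0^{n-1}1z)=\delta(z0^nz)+1$. One of these two words therefore has nonzero $\delta$. Let $y$ be its $|H|$-th power. Then $\varphi(y)=\iota$, and

$$\varphi(zys)=\varphi(zsy),\qquad \nu(zys)-\nu(zsy)=\delta(y)\ne0.$$

*The strands.* We show that $|h(zys)|=|h(zsy)|$ for every strand $h$ in (2), which contradicts $|t(w)|=\nu(w)$. Let $d$ be the state of its cascade after $z$. The word $y$ fixes every state $d\cdot s^i$, and some $s^{p^j}$ fixes $d$.

If $s$ fixes $d$, then both $s$ and $y$ are loops at $d$. Their order does not affect the output length.

Otherwise, consider the first scanner whose component of $d$ is changed by $s$. The preceding scanners loop on both $s$ and $y$, and so feed it fixed words $s'$ and $y'$. The orbit of its state under $s'$ is a cycle whose length is a positive power of $p$. The word $y'$ fixes this cycle pointwise. Since the cycle has more than $k+1$ states, Lemma 2 gives $s'y'=y's'$. This scanner thus receives the same input in both cases, and $h(zys)=h(zsy)$. ∎

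## 7 Related Work

**String constraint solving.** Lin and Barceló [3] study straight-line constraints with transducers, and Chen et al. [2] study those with replaceAll. Hu et al. [1] add string sequences and represent the four operations considered here by NFTs. These works concern satisfiability. Theorem 2(1) is the converse of the representation in [1] for total functions. Theorem 1 shows how much weaker restricted patterns are.

**Rewrite rules and combinators.** Compiling replacement rules to transducers is classical [11], including for leftmost-longest matching [12]. Kaplan and Kay [11] also simulate arbitrary rational relations by rule cascades. Their rules may be nondeterministic and may test contexts without consuming them, which a split cannot do. Transducer classes have also been described by combinators and list functions [13,14], and rational functions have recently been studied equationally [15]. Those languages can iterate or map a subprogram over parts of the input, whereas a pipeline only composes fixed operations. Our reduction to elementary machines is the standard one of Krohn and Rhodes [4] and Elgot and Mezei [5].

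**Groups of finite codes.** The closest mathematical precedents come from the theory of codes. The critical factorisation theorem of Césari, Vincent and Duval was used to bound the number of disjoint interpretations of a word of large period over a finite set of words, a question raised by Schützenberger [8, Chapter 8]. Lemma 2 adapts that argument to a scanner that may skip letters. Perrin and Rindone [9] bound the degrees of non-special syntactic groups of a finite prefix code in terms of its size. Berstel et al. [10] realise transitive permutation groups by small bifix codes. Those results concern a single code. Here matches compete in unrestricted text, all matched words receive the same replacement, and the input must remain recoverable. We know of no earlier published form of Lemma 5 or of the characterisation in Theorem 1.

## 8 Conclusion

For injective functions that fix the empty string, the power of split–join chains is governed by the number of words a separator pattern may match. With $k$ words, a chain can use exactly the simple groups dividing $S_{k+1}$, together with arbitrary counting inside periodic text. Filters and infinite separator languages add no injective functions beyond the union of these classes, while matchAll supplies the look-ahead needed for all rational functions.

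We have not characterised the non-injective functions computed by $k$-chains or by pipelines without matchAll. For programs with concatenation, we have settled only the grouping functions.

## A Appendix: Eliminating Scratch Letters

*Proof of Lemma 1.* Enumerate the larger alphabet as $\gamma_1,\gamma_2,\dots$, starting with the letters of $\Sigma$. Write $b=\gamma_1$ and $a=\gamma_2$. Define the morphism $\kappa(\gamma_i)=ba^ib$.

In a product of these codewords, an occurrence of $ba^ib$ contains a maximal run of $a$s, so it is one of the codewords of the product. Consequently, for nonempty $u$, the occurrences of $\kappa(u)$ in $\kappa(w)$ correspond exactly to the occurrences of $u$ in $w$. This correspondence preserves leftmost and longest choices.

Applying $\kappa$ to all patterns and join strings therefore gives a pipeline over $\Sigma$ that maps $\kappa(w)$ to $\kappa(f(w))$. The number of words in each pattern is unchanged. It remains to compute $\kappa$ on $\Sigma^*$, and its inverse on $\kappa(\Sigma^*)$, by 1-chains over $\Sigma$.

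For encoding, first apply the following four steps in order.

| Step | Image of $a$ | Image of $b$ |
|---|---|---|
| $a\to ba$ | $ba$ | $b$ |
| $b\to ba$ | $baa$ | $ba$ |
| $a\to ab$ | $babab$ | $bab$ |
| $aba\to aa$ | $baab$ | $bab$ |

In the last step, $aba$ occurs only in the middle of an image $babab$. Then apply $\gamma_i\to ba^ib$ for $3\le i\le|\Sigma|$.

For decoding, apply $ba^ib\to\gamma_i$ for $3\le i\le|\Sigma|$. Then apply $aa\to aba$, $ab\to a$, $ba\to b$ and $ba\to a$, in this order. At each step, every occurrence of the pattern lies within the image of a single letter. These four steps therefore undo the rows of the table from bottom to top. ∎
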